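\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor,framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\colorlet{shadecolor}{orange!15}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof That Unmodified Adam Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang2026} proved that unmodified Adam converges on smooth finite sums,
with no bound on the gradients, once $\beta_2$ exceeds a problem-dependent
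threshold. It reaches critical points under strong growth, and a neighborhood of
them otherwise. Their analysis consists of two long proofs, one for
with-replacement sampling and one for random shuffling. We give one short,
self-contained proof of both results, with the stated dependence on $T$ and on
$1-\beta_2$. We freeze the iterate at an earlier time, expand the reciprocal of
Adam's denominator to second order, and control the remainder by the a priori
bound on the update. The only probabilistic work is to estimate one mean and one
variance. The proof gives explicit constants, and a threshold on $\beta_2$ that
is the same for every $\beta_1\le\beta_2$.
\end{abstract}

\section{Introduction}

We study Adam \citep{kingma2015} on the finite-sum problem
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\R^d}\quad f(x):=\frac1n\sum_{i=0}^{n-1}f_i(x),
\end{equation}
in which each $f_i$ is the loss of one mini-batch. Adam moves along
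$-m_k/\sqrt{v_k}$, where $m_k$ and $v_k$ are exponential averages of the sampled
gradients and of their squares, with decay factors $\beta_1$ and $\beta_2$.

\citet{reddi2018} showed that Adam can fail if the problem is chosen after
$(\beta_1,\beta_2)$. \citet{zhang2022,zhang2026} showed that it succeeds if the
problem is chosen first and $\beta_2$ is then taken close enough to $1$. Their
theorem allows unbounded gradients and a denominator that is arbitrarily close to
zero.

This generality makes the known proof long. For with-replacement sampling,
\citet{zhang2026} prove a high-probability estimate for $1/\sqrt{v_k}$ through
Bernstein's inequality. They then separate small gradients from large ones,
decouple the failure event from the iterate, and remove the momentum with an
auxiliary sequence. Random shuffling takes a second proof, of about $18$ pages by
their count, and the cases $D_0=0$ and $D_1=0$ of their growth condition take a
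further appendix. This leads to the question of the present paper.

\begin{snugshade}
\begin{center}
\emph{Can the theorem be proved without ever bounding $1/\sqrt{v_k}$?}
\end{center}
\end{snugshade}

It can. Our contributions are the following.
\begin{itemize}
\item \textbf{One short proof.} Three elementary lemmas give the theorem for both
sampling schemes and all $D_0,D_1\ge0$. The proof has no tail inequality, no
failure event, no split into small and large gradients, and no auxiliary
sequence.
\item \textbf{The full statement.} We obtain the bound
$\cO\bigl(\log T/((1-\beta_2)\sqrt T)\bigr)+\cO\bigl((1-\beta_2)\sqrt{D_0}\bigr)$
under the original assumptions. The powers $n^5$ and $n^{5.5}$ in the thresholds
on $\beta_2$ both drop to $n^2$.
\item \textbf{The main idea.} Although $1/\sqrt{v_k}$ may be huge, the update
$m_k/\sqrt{v_k}$ is bounded. We use an exact expansion whose remainder is the
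update itself times the \emph{square} of the relative error in the denominator.
A variance bound then suffices, however small $v_k$ may be.
\end{itemize}

\section{Preliminaries}

\subsection{Review of Adam}

Products, quotients and square roots of vectors are taken coordinate by
coordinate, and $\|\cdot\|$ is the Euclidean norm. Fix $x_1\in\R^d$, $m_0=0$, and
a vector $v_0$ with positive entries. For $k\ge1$, Adam draws an index $\tau_k$,
sets $g_k=\nabla f_{\tau_k}(x_k)$, and computes
\begin{equation}\label{eq:adam}
\begin{aligned}
  m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k, &\qquad u_k&=m_k/\sqrt{v_k},\\
  v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2, & x_{k+1}&=x_k-\eta_ku_k .
\end{aligned}
\end{equation}
This is the form for which \citet{zhang2026} prove their theorems.
Appendix~\ref{app:variants} treats bias correction and a stability constant
$\epsilon>0$.

To describe both sampling schemes at once, we group the steps into \emph{rounds}
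of length $p$. The indices of different rounds are independent.
\begin{itemize}
\item \textbf{With-replacement sampling:} $p=1$, and $\tau_k$ is uniform on
$\{0,\dots,n-1\}$.
\item \textbf{Random shuffling:} $p=n$, and the indices of a round form a uniform
permutation of $\{0,\dots,n-1\}$.
\end{itemize}
Round $q$ starts at $y_q:=x_{(q-1)p+1}$ and uses the stepsize $\eta_0/\sqrt q$,
where $\eta_0>0$. Thus $\eta_k=\eta_0/\sqrt{\lceil k/p\rceil}$.

We need only one property of the sampling. Let $t$ be the first step of a round,
and let the subscript $t$ on $\Ex$, $\Var$ and $\Cov$ denote conditioning on
$\tau_1,\dots,\tau_{t-1}$. This history determines $x_t$. For every real function
$\phi$ determined by it, and all distinct $j,j'\ge t$,
\begin{equation}\label{eq:sampling}
  \Ex_t\,\phi(\tau_j)=\frac1n\sum_{i=0}^{n-1}\phi(i),
  \qquad
  \Cov_t\bigl(\phi(\tau_j),\phi(\tau_{j'})\bigr)\le0 .
\end{equation}
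Indeed, the covariance is zero across rounds. Within a permutation the values
$\phi(\tau_j)$ are exchangeable and have a constant sum, so it equals
$-\Var_t(\phi(\tau_j))/(n-1)$.

The assumptions are those of \citet{zhang2026}.

\begin{assumption}\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\R$.
\end{assumption}

\begin{assumption}\label{ass:growth}
For some $D_0,D_1\ge0$ and all $x$, we have
$\sum_{i=0}^{n-1}\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0$.
\end{assumption}

Assumption~\ref{ass:smooth} gives the usual descent inequality
\begin{equation}\label{eq:descent}
  f(x+w)\le f(x)+\langle\nabla f(x),w\rangle+\tfrac L2\|w\|^2 .
\end{equation}
We measure stationarity by
\[
  \Phi(x):=\frac{\|\nabla f(x)\|^2}{G(x)},
  \qquad\text{where}\quad
  G(x):=\sqrt{D_0+D_1\|\nabla f(x)\|^2}.
\]
If $G(x)=0$, then every $\nabla f_i(x)$ vanishes and we put $\Phi(x)=0$.
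Otherwise $G=D_0/G+D_1\Phi$ and $G\ge\sqrt{D_0}$. In both cases,
\begin{equation}\label{eq:G}
  \max_i\|\nabla f_i(x)\|\le G(x)\le\sqrt{D_0}+D_1\Phi(x).
\end{equation}

\subsection{A Brief Review of the Theorem of Zhang et al.}

\citet{zhang2026} use the measure
\[
  \cM(\gamma):=\min\Bigl\{\frac{\gamma^2}{\sqrt{D_0}},\
  \frac{\gamma}{2\sqrt{dD_1}}\Bigr\},
\]
where an entry with zero denominator is omitted. If $D_0=D_1=0$, they put
$\cM(\gamma)=\gamma$; in that case $\nabla f\equiv0$. Since
$G^2\le2\max\{D_0,D_1\|\nabla f\|^2\}$, we always have
\begin{equation}\label{eq:measure}
  \cM(\|\nabla f(x)\|)\le\sqrt2\,\Phi(x).
\end{equation}
In our notation, their main theorem is part (a) below, and its companion for
shuffling is part (b).

\begin{theorem}[{\citealp[Section 3.1]{zhang2026}}]\label{thm:source}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:growth} there is $c\in(0,1]$,
independent of $n$, $\beta_1$ and $T$, such that the following hold for
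$0\le\beta_1<\sqrt{\beta_2}<1$ and all sufficiently large $T$.
\begin{enumerate}
\item[(a)] Under with-replacement sampling, if
$1-\beta_2\le c(1-\beta_1^n)/n^5$, then
\begin{equation}\label{eq:source}
  \min_{1\le q\le T}\Ex\,\cM(\|\nabla f(y_q)\|)
  =\cO\Bigl(\frac{\log T}{(1-\beta_2)\sqrt T}\Bigr)
  +\cO\bigl((1-\beta_2)\sqrt{D_0}\bigr).
\end{equation}
\item[(b)] Under random shuffling, if $1-\beta_2\le c(1-\beta_1^n)/n^{5.5}$, then
the same minimum is
$\cO(\log T/\sqrt T)+\cO(\tilde\delta(\beta_2)\sqrt{D_0})$, where
$\tilde\delta(\beta_2)\to0$ as $\beta_2\to1$.
\end{enumerate}
\end{theorem}

In their proof, as in ours, $c$ depends on $d$ and $D_1$, and the implied
constants depend on the problem, on $\eta_0$ and on $\beta_1$.

\subsection{Related Works}

\paragraph{Other convergence proofs.}
Theorem~\ref{thm:source} grew out of the analyses of shuffled RMSProp by
\citet{shi2021} and of shuffled Adam by \citet{zhang2022}. It is restated without
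proof by \citet{zhangthesis}, and we know of no proof of it other than that of
\citet{zhang2026}. Short proofs for Adam exist under other hypotheses.
\citet{defossez2022} assume bounded stochastic gradients. The rates of
\citet{peng2025} use a $T$-dependent $\beta_1$ and an assumed positive lower bound
on the size of the normalized update. Among other analyses, \citet{wang2023}
impose the growth condition on each coordinate separately, and \citet{oowada2026}
use bounded gradients and time-varying $(\beta_1,\beta_2)$. None of these results
contains Theorem~\ref{thm:source}.

\paragraph{Ideas that we borrow.}
Freezing a slowly moving parameter is classical in stochastic approximation
\citep{kushner2003}. \citet{dereich2024} use it for Adam, and compare the true and
frozen updates through a Lipschitz constant of order $1/\epsilon$.
\citet{shi2021} and \citet{zhang2022,zhang2026} move gradients to a common point
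by smoothness, and \citet{baek2025} derive a frozen epoch update for incremental
Adam on separable data. Comparing an adaptive denominator with a predictable
surrogate, such as its one-step conditional mean, is done by \citet{ward2019},
\citet{zou2019}, \citet{defossez2022} and \citet{zhang2026}.
Lemma~\ref{lem:size} combines the standard pointwise bound on Adam's update with
the logarithmic telescoping of \citet{defossez2022}. Property
\eqref{eq:sampling} is classical, and \citet{mishchenko2020} use it for shuffled
SGD. Expanding a ratio about the mean of its denominator is the textbook way to
study the bias of ratio estimators \citep[Chapter~6]{cochran1977}.

What we add is the way these tools are combined. We condition a full averaging
window into the past, and we keep the true bounded update in the remainder of the
expansion \eqref{eq:identity}. This removes the need for any lower bound on the
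denominator.

\section{Main Results}

Throughout, we write
\[
  b:=1-\beta_2,\qquad
  h:=\Bigl\lceil\frac1b+\frac1{(1-\beta_1)\sqrt b}\Bigr\rceil,\qquad
  H:=h+p .
\]

\begin{theorem}[Convergence under both sampling schemes]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:growth} hold, and suppose that
\begin{equation}\label{eq:betas}
  0\le\beta_1\le\beta_2<1,\qquad 1-\beta_2\le\frac1{2+324\,n^2dD_1}.
\end{equation}
Put $S:=\kappa\,dp\,\eta_0^2(1+\log T)$ with $\kappa=4/b$. Under either sampling
scheme, every integer $T\ge2h/p$ satisfies
\begin{equation}\label{eq:main}
  \min_{1\le q\le T}\Ex\,\Phi(y_q)\le
  \frac{8(f(x_1)-f^*)+88\sqrt n\,LHS+12\sqrt{nHS\|v_0\|_1}}{p\,\eta_0\sqrt T}
  +162\,n^2d\,b\sqrt{D_0}.
\end{equation}
For all sufficiently large $T$, the same bound holds with $\kappa=7$.
\end{theorem}

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:growth} hold, and put
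$c=1/(2+324\,dD_1)$. Suppose that $\beta_1,\beta_2\in[0,1)$ and
$1-\beta_2\le c(1-\beta_1^n)/n^2$. Then, under either sampling scheme and for all
sufficiently large $T$,
\[
  \min_{1\le q\le T}\Ex\,\cM(\|\nabla f(y_q)\|)
  \le\frac{C\log T}{(1-\beta_2)\sqrt T}+230\,n^2d\,(1-\beta_2)\sqrt{D_0},
\]
where $C=1+872\,(p+3)\sqrt n\,dL\eta_0/(1-\beta_1)$. In particular, both parts of
Theorem~\ref{thm:source} hold, and $D_0=0$ gives
$\min_{q\le T}\Ex\|\nabla f(y_q)\|=\cO(\log T/\sqrt T)$.
\end{corollary}

\paragraph{Remark 1: the range of $\beta_1$.}
The condition $\beta_1\le\beta_2$ looks stronger than $\beta_1<\sqrt{\beta_2}$,
but nothing is lost. Since $1-\beta_1^n\le n(1-\beta_1)$, each threshold in
Theorem~\ref{thm:source} already forces $\beta_1\le\beta_2$. For $n\ge2$ those
thresholds exclude $\beta_1=\beta_2$, which \eqref{eq:betas} allows.

\paragraph{Remark 2: the two values of $\kappa$.}
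For fixed $\beta_1$ we have $H=\cO(1/b)$. So $\kappa=4/b$ gives a rate with the
factor $(1-\beta_2)^{-2}$, which is the factor in the last display of Section~7
of \citet{zhang2026}. This bound is fully explicit and stays finite as
$v_0\to0$. The value $\kappa=7$ gives the factor $(1-\beta_2)^{-1}$ stated in
\eqref{eq:source}. In Corollary~\ref{cor:source}, the initialization affects only
how large $T$ must be.

\section{Key Lemmas for the Convergence Result}\label{sec:lemmas}

From now on the hypotheses of Theorem~\ref{thm:main} are in force. Each statement
involving $S$ holds for $\kappa=4/b$, and also for $\kappa=7$ once $T$ exceeds a
deterministic threshold.

\paragraph{Additional notation.}
For $k>h$, let $t=t(k)$ be the first step of the round that contains step $k-h$.
From $\beta^h\le e^{-h(1-\beta)}\le1/(1+h(1-\beta))$ we get
\begin{equation}\label{eq:lag}
  h\le k-t\le H,\qquad \beta_2^h\le\tfrac12,\qquad \beta_1^h\le\sqrt b .
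\end{equation}
The \emph{frozen moments} use the indices that Adam actually drew, but evaluate
every gradient at $x_t$:
\[
  \hat m_k:=(1-\beta_1)\sum_{j=1}^k\beta_1^{k-j}\,\nabla f_{\tau_j}(x_t),
  \qquad
  \hat v_k:=b\sum_{j=1}^k\beta_2^{k-j}\,\bigl(\nabla f_{\tau_j}(x_t)\bigr)^2 .
\]
The true update solves $u_k\sqrt{v_k}=m_k$. We measure the effect of freezing by
its residual in the frozen equation,
\begin{equation}\label{eq:xi}
  \xi_k:=u_k\sqrt{\hat v_k}-\hat m_k
  =(m_k-\hat m_k)+u_k\bigl(\sqrt{\hat v_k}-\sqrt{v_k}\bigr).
\end{equation}

\paragraph{Step I: The updates are bounded.}
Each coordinate of $u_k$ is $\cO(1/\sqrt b)$ at every step, and $\cO(1)$ on
average over time.

\begin{lemma}\label{lem:size}
On every sample path, $\|u_k\|_\infty\le2/\sqrt b$ for all $k$, and
\[
  \sum_{k=1}^{pT}\|\eta_ku_k\|^2\le S,\qquad d\sum_{k=1}^{pT}\eta_k^2\le S .
\]
\end{lemma}

\paragraph{Step II: Descent at the frozen point.}
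Fix a coordinate and drop the subscripts. Given $s>0$, put
$r:=1-\sqrt{\hat v}/s$. Then \eqref{eq:xi} reads $u(1-r)=(\hat m+\xi)/s$.
Multiplying by $1+r$ gives the identity on which the proof rests:
\begin{equation}\label{eq:identity}
  \boxed{\;u=\frac{\hat m}{s}+\frac{\hat m}{s}\,r+u\,r^2+\frac{1+r}{s}\,\xi.\;}
\end{equation}
We will take $s^2=\Ex_t\hat v$, so that $\Ex_tr^2=\cO(b)$. The bound
$|u|\le2/\sqrt b$ would not make a first-order remainder $ur$ small, but it gives
$\Ex_t|u|r^2=\cO(\sqrt b)$. Apart from $\xi$, the bias of the update is therefore
$\cO(\sqrt b)$. Young's inequality squares this bias and produces the factor $b$
in the next lemma.

\begin{lemma}\label{lem:descent}
For every $k>h$, with $t=t(k)$,
\[
  \Ex_t\langle\nabla f(x_t),u_k\rangle
  \ge\tfrac12\Phi(x_t)-81\,n^2d\,b\sqrt{D_0}-3\sqrt n\,\Ex_t\|\xi_k\|_1 .
\]
\end{lemma}

\paragraph{Step III: The total cost of freezing is logarithmic.}
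This step is deterministic. It uses only smoothness and Lemma~\ref{lem:size}.

\begin{lemma}\label{lem:cost}
On every sample path,
\[
  \sum_{k=h+1}^{pT}\|x_k-x_{t(k)}\|\,\|\eta_ku_k\|\le3HS,
  \qquad
  \sum_{k=h+1}^{pT}\eta_k\|\xi_k\|_1\le6LHS+\sqrt{HS\|v_0\|_1}.
\]
\end{lemma}

\section{Proof of Lemma~\ref{lem:size}}\label{sec:size}

The last claim follows from
$\sum_{k\le pT}\eta_k^2\le p\eta_0^2(1+\log T)$. For the others, fix a
coordinate, and put $z_k=g_k/\sqrt{v_k}$, $\lambda=\sqrt{\beta_1}$ and $u_0=0$. We
have $v_k\ge\beta_2v_{k-1}$, $\beta_1/\sqrt{\beta_2}\le\lambda$ and
$1-\beta_1\le2(1-\lambda)$. Hence
$|u_k|\le\lambda|u_{k-1}|+(1-\lambda)\,2|z_k|$. Convexity and the recursion for
$v_k$ now give
\begin{equation}\label{eq:uz}
  u_k^2\le\lambda u_{k-1}^2+(1-\lambda)\,4z_k^2,
  \qquad
  bz_k^2=1-\frac{\beta_2v_{k-1}}{v_k}
  \le\min\Bigl\{1,\ \log\frac{v_k}{\beta_2v_{k-1}}\Bigr\}.
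\end{equation}
By induction $u_k^2\le4/b$. This proves the lemma for $\kappa=4/b$.

For $\kappa=7$, we sum \eqref{eq:uz} and use $\log(1/\beta_2)\le(2\log2)\,b$,
which holds because $b\le\frac12$:
\[
  \sum_{j=1}^ku_j^2\le4\sum_{j=1}^kz_j^2
  \le(8\log2)\,k+\frac4b\log\frac{v_k}{v_0}.
\]
The steps are bounded and the gradients are Lipschitz, so $v_k=\cO(k^2)$ with a
deterministic constant. As $8\log2<6$, there is a deterministic $A$ with
$\sum_{j\le k}(u_j^2-6)\le A$ for all $k$ and all coordinates. Since $\eta_k$ is
nonincreasing, summation by parts yields
$\sum_{k\le pT}\eta_k^2(u_k^2-6)\le A\eta_0^2$. Thus
$\sum_{k\le pT}\eta_k^2u_k^2\le7p\eta_0^2(1+\log T)$ once $1+\log T\ge A$.
Summing over the coordinates finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:descent}}\label{sec:descent}

We may assume $G(x_t)>0$, since otherwise $\nabla f(x_t)=0$ and the claim is
trivial. Fix a coordinate $l$, and write $u,\hat m,\hat v,\xi$ for the $l$-th
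entries of $u_k,\hat m_k,\hat v_k,\xi_k$. Put
\[
  a_i:=\partial_lf_i(x_t),\qquad
  a:=\partial_lf(x_t)=\frac1n\sum_ia_i,\qquad
  \mu:=\max_i|a_i| .
\]
These numbers are constants under $\Ex_t$. We first show that
\begin{equation}\label{eq:scalar}
  \Ex_t[au]\ge\frac{a^2}{G(x_t)}-9n\sqrt b\,|a|-3\sqrt n\,\Ex_t|\xi| .
\end{equation}
This is trivial if $\mu=0$, so let $\mu>0$. Take $s:=\sqrt{\Ex_t\hat v}$ and
$r:=1-\sqrt{\hat v}/s$.

\paragraph{The scale.}
We have $\hat v=\sum_{j\le k}w_ja_{\tau_j}^2$ with $w_j=b\beta_2^{k-j}\le b$. The
weights sum to at most $1$. By \eqref{eq:lag}, those with $j\ge t$ sum to at
least $\frac12$. So \eqref{eq:sampling} gives $s^2\ge\frac1{2n}\sum_ia_i^2$.
Together with \eqref{eq:G}, this shows
\begin{equation}\label{eq:scale}
  |a|\le\sqrt2\,s,\qquad
  \max\bigl\{|\hat m|,\sqrt{\hat v}\bigr\}\le\mu\le\sqrt{2n}\,s,\qquad
  0<s\le\mu\le G(x_t).
\end{equation}
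In particular, $|1+r|=|2-\sqrt{\hat v}/s|\le2\sqrt n$.

\paragraph{One mean.}
The terms of $\hat m$ with $j\ge t$ have total conditional mean
$(1-\beta_1^{k-t+1})a$. The earlier terms total at most $\beta_1^{k-t+1}\mu$ in
absolute value. By \eqref{eq:lag},
\begin{equation}\label{eq:mean}
  |\Ex_t\hat m-a|\le2\beta_1^h\mu\le2\sqrt b\,\mu .
\end{equation}

\paragraph{One variance.}
The terms of $\hat v$ with $j<t$ are constants under $\Ex_t$. The others have
nonpositive covariances by \eqref{eq:sampling}. Hence
\[
  \Var_t(\hat v)\le\sum_{j=t}^kw_j^2\,\Ex_ta_{\tau_j}^4
  \le b\mu^2\sum_{j=t}^kw_j\,\Ex_ta_{\tau_j}^2\le b\mu^2s^2 .
\]
Since $|1-\sqrt z|\le|1-z|$ for $z\ge0$, it follows that
\begin{equation}\label{eq:var}
  \Ex_tr^2\le\frac{\Var_t(\hat v)}{s^4}\le\frac{b\mu^2}{s^2}\le2nb .
\end{equation}

\paragraph{The four terms.}
Multiply \eqref{eq:identity} by $a$ and apply $\Ex_t$. By
\eqref{eq:scale}--\eqref{eq:var} and $|u|\le2/\sqrt b$, the four terms satisfy
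\begin{align*}
  \frac as\,\Ex_t\hat m
    &\ge\frac{a^2}{s}-2\sqrt{2nb}\,|a|
     \ge\frac{a^2}{G(x_t)}-3n\sqrt b\,|a|,\\
  \frac{|a|}s\,\Ex_t|\hat mr|
    &\le|a|\sqrt{2n}\,\sqrt{2nb}=2n\sqrt b\,|a|,\\
  |a|\,\Ex_t\bigl[|u|r^2\bigr]
    &\le|a|\,\frac2{\sqrt b}\,2nb=4n\sqrt b\,|a|,\\
  \frac{|a|}s\,\Ex_t|(1+r)\xi|
    &\le2\sqrt{2n}\,\Ex_t|\xi|\le3\sqrt n\,\Ex_t|\xi| .
\end{align*}
This proves \eqref{eq:scalar}. Now sum over the coordinates. With
$\delta:=9n\sqrt{db}$, and with $\nabla f$, $\Phi$ and $G$ evaluated at $x_t$,
\[
  \Ex_t\langle\nabla f,u_k\rangle
  \ge\Phi-\delta\|\nabla f\|-3\sqrt n\,\Ex_t\|\xi_k\|_1 .
\]
Condition \eqref{eq:betas} gives $\delta^2D_1\le\frac14$. So Young's inequality
and \eqref{eq:G} yield
\[
  \delta\|\nabla f\|=\delta\sqrt{\Phi G}
  \le\tfrac14\Phi+\delta^2G
  \le\tfrac12\Phi+\delta^2\sqrt{D_0},
\]
and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:cost}}\label{sec:cost}

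All sums over $k$ run over $h<k\le pT$. For $0\le\beta\le\beta_2$, with $0^0=1$,
define
\[
  R_k(\beta):=\Bigl((1-\beta)\sum_{j=0}^{k-1}\beta^j\,
  \|x_{k-j}-x_{t(k)}\|^2\Bigr)^{1/2}.
\]
Fix $j$. By \eqref{eq:lag}, the points $x_{k-j}$ and $x_{t(k)}$ are joined by
steps $\eta_iu_i$ with $k-j-H\le i<k$. There are at most $j+H$ such steps, and
each $i$ occurs for at most $j+H$ values of $k$. Cauchy--Schwarz and
Lemma~\ref{lem:size} therefore give
$\sum_{k>j}\|x_{k-j}-x_{t(k)}\|^2\le(j+H)^2S$. Since $1/(1-\beta)\le H$,
\begin{equation}\label{eq:R}
  \sum_kR_k(\beta)^2
  \le S\Bigl(H^2+\frac{2H\beta}{1-\beta}
  +\frac{\beta(1+\beta)}{(1-\beta)^2}\Bigr)\le5H^2S\le(3H)^2S .
\end{equation}

This one estimate controls all three effects of freezing, because
\begin{gather*}
  \|x_k-x_{t(k)}\|=R_k(0),\qquad
  \|m_k-\hat m_k\|\le LR_k(\beta_1),\\
  \bigl\|\sqrt{v_k}-\sqrt{\hat v_k}\bigr\|^2
  \le L^2R_k(\beta_2)^2+\beta_2^k\|v_0\|_1 .
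\end{gather*}
The second relation follows from smoothness and Cauchy--Schwarz. For the third,
note that the $l$-th entries of $\sqrt{v_k}$ and $\sqrt{\hat v_k}$ are the
Euclidean norms of
\[
  \Bigl(\sqrt{\beta_2^k(v_0)_l},\
  \bigl(\sqrt{w_j}\,\partial_lf_{\tau_j}(x_j)\bigr)_{j\le k}\Bigr)
  \quad\text{and}\quad
  \Bigl(0,\ \bigl(\sqrt{w_j}\,\partial_lf_{\tau_j}(x_t)\bigr)_{j\le k}\Bigr),
\]
where $w_j=b\beta_2^{k-j}$. Apply the reverse triangle inequality, square, sum
over $l$, and use smoothness.

The first claim of the lemma now follows from Cauchy--Schwarz,
Lemma~\ref{lem:size} and \eqref{eq:R}. The same three tools, with \eqref{eq:xi}
and $\sum_k\beta_2^k\le H$, give the second:
\begin{align*}
  \sum_k\eta_k\|\xi_k\|_1
  &\le\sum_k\sqrt d\,\eta_k\,\|m_k-\hat m_k\|
    +\sum_k\|\eta_ku_k\|\,\bigl\|\sqrt{v_k}-\sqrt{\hat v_k}\bigr\|\\
  &\le\sqrt S\cdot3LH\sqrt S
    +\sqrt S\,\bigl(3LH\sqrt S+\sqrt{H\|v_0\|_1}\bigr).
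\end{align*}
This proves the lemma. \qed

\section{Proof of the Convergence Results}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:descent} and smoothness, every $k>h$ satisfies
\[
  \eta_k\langle\nabla f(x_{t(k)}),u_k\rangle
  \le f(x_k)-f(x_{k+1})+\tfrac L2\|\eta_ku_k\|^2
  +L\|x_k-x_{t(k)}\|\,\|\eta_ku_k\| .
\]
We sum over $h<k\le pT$. The function values telescope to at most
$f(x_{h+1})-f^*$. To bound this, let $w=x_{h+1}-x_1$, so that $\|w\|^2\le hS$.
Adding \eqref{eq:descent} at $x_1$ for $w$ and for $-w$, and using
$f(x_1-w)\ge f^*$, we get
\[
  f(x_{h+1})-f^*\le2(f(x_1)-f^*)+LhS .
\]
With Lemma~\ref{lem:size}, the first part of Lemma~\ref{lem:cost}, and
$h+\frac12\le H$, this gives
\[
  \sum_{k=h+1}^{pT}\eta_k\langle\nabla f(x_{t(k)}),u_k\rangle
  \le2(f(x_1)-f^*)+4LHS .
\]
Take expectations, and apply Lemma~\ref{lem:descent} and the second part of
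Lemma~\ref{lem:cost}:
\[
  \sum_{k=h+1}^{pT}\eta_k
  \Bigl(\tfrac12\Ex\,\Phi(x_{t(k)})-81\,n^2d\,b\sqrt{D_0}\Bigr)
  \le2(f(x_1)-f^*)+22\sqrt n\,LHS+3\sqrt{nHS\|v_0\|_1}.
\]
Each $x_{t(k)}$ is one of $y_1,\dots,y_T$. Moreover,
$\sum_{k=h+1}^{pT}\eta_k\ge(pT-h)\eta_0/\sqrt T\ge p\eta_0\sqrt T/2$. Dividing by
this sum and multiplying by $2$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The hypothesis gives $b\le c/n^2$ and $b\le(1-\beta_1^n)/n\le1-\beta_1$, so
\eqref{eq:betas} holds. Use \eqref{eq:main} with $\kappa=7$. As $T\to\infty$, its
first term is
\[
  \bigl(616\sqrt n\,dL\eta_0H+o(1)\bigr)\frac{\log T}{\sqrt T},
  \qquad\text{and}\qquad
  H\le\frac{p+3}{(1-\beta_1)\,b}.
\]
The stated bound now follows from \eqref{eq:measure}, since $616\sqrt2<872$ and
$162\sqrt2<230$. With this $c$, each threshold in Theorem~\ref{thm:source} implies
the hypothesis of the corollary, because $n^2\le n^5\le n^{5.5}$.
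\end{proof}

\section{Limitations and Future Directions}

\begin{itemize}
\item \textbf{Sharp thresholds.} Condition \eqref{eq:betas} is only sufficient,
and it is far more conservative than the values of $\beta_2$ used in practice. We
do not revisit the separate divergence theorem of \citet{zhang2026}, and we do not
locate the boundary between the two regimes.
\item \textbf{The size of $T$.} The bound with $\kappa=7$ needs $\log T$ to exceed
a constant that depends on $\beta_2$ and $v_0$, among other data. We do not know
whether the factor $(1-\beta_2)^{-1}$ holds for all $T\ge2h/p$, uniformly as
$v_0\to0$.
\item \textbf{Beyond finite sums.} In \eqref{eq:scale} we bound the largest
component gradient by $\sqrt n$ times the root mean square. General noise would
need a substitute for this step.
\end{itemize}

\section{Conclusions}

The convergence theorem of \citet{zhang2026} does not require concentration of
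$1/\sqrt{v_k}$. Once the iterate is frozen, identity \eqref{eq:identity} reduces
it to the mean of $\hat m_k$, the variance of $\hat v_k$, and the boundedness of
the update. The same estimates hold with and without replacement, so one proof
covers both forms of Adam.

\appendix

\section{Bias Correction and Non-Zero \texorpdfstring{$\epsilon$}{epsilon}}
\label{app:variants}

Nothing above depends on this appendix.

\paragraph{Bias correction.}
This replaces $\eta_k$ by the deterministic stepsize
$\hat\eta_k=\eta_k\sqrt{1-\beta_2^k}/(1-\beta_1^k)$. We have
$\hat\eta_k\le\eta_k/(1-\beta_1)$ for all $k$, and $\hat\eta_k\ge\eta_k/\sqrt2$
for $k>h$. The bounds on $u_k^2$ and $\sum_{j\le k}u_j^2$ in
Section~\ref{sec:size} need only bounded stepsizes. So Lemma~\ref{lem:size} holds
for $\hat\eta_k$ with $S/(1-\beta_1)^2$ in place of $S$. Later sections use the
stepsizes only through that lemma and the lower bound on their sum. Hence
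\eqref{eq:main} holds with this larger $S$ and with its first term multiplied by
$\sqrt2$.

\paragraph{Non-zero $\epsilon$.}
Let $u_k=m_k/(\sqrt{v_k}+\epsilon)$ with $\epsilon>0$, and allow $v_0$ to have
zero entries. Then Theorem~\ref{thm:main} holds with $(D_0,D_1)$ replaced by
$(2D_0+2\epsilon^2,\,2D_1)$ in \eqref{eq:betas}, in \eqref{eq:main}, and in the
definition of $\Phi$. The proof changes in three places.
\begin{itemize}
\item In Section~\ref{sec:size}, use $\tilde v_k=v_k+\epsilon^2$ in place of
$v_k$. Since $\tilde v_k\ge\beta_2\tilde v_{k-1}+bg_k^2$, the equality in
\eqref{eq:uz} becomes ``$\le$''. The resulting bounds on $m_k/\sqrt{\tilde v_k}$
pass to $u_k$, because $|u_k|\le|m_k|/\sqrt{\tilde v_k}$.
\item Define $\xi_k=u_k(\sqrt{\hat v_k}+\epsilon)-\hat m_k$. The second expression
in \eqref{eq:xi} is unchanged, and so is Section~\ref{sec:cost}.
\item In Section~\ref{sec:descent}, identity \eqref{eq:identity} holds with
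$s+\epsilon$ and $rs/(s+\epsilon)$ in place of $s$ and $r$. The new $r$ lies
between $0$ and the old one, so every error bound persists. The main term becomes
$a^2/(s+\epsilon)$, and
$(s+\epsilon)^2\le2D_0+2\epsilon^2+2D_1\|\nabla f(x_t)\|^2$.
\end{itemize}
When $D_0>0$, this recovers the bound \eqref{eq:main} for the original $\Phi$ and
$D_0$, up to a factor $2(1+\epsilon^2/D_0)$.

When $D_0=0$, the rate \eqref{eq:source} is false for $\epsilon>0$, so the
extension sketched in Appendix~F of \citet{zhang2026} cannot keep that rate. Take
$d=1$, $\beta_1=0$, $x_1=0$, and $f_i(x)=-\arctan x$ for all $i$. Then $D_0=0$ and
$D_1=n$. For every $\beta_2$,
\[
  0<x_{k+1}-x_k\le\frac{\eta_k}{\epsilon(1+x_k^2)},
  \qquad\text{so}\qquad
  x_{k+1}^3-x_k^3
  \le\frac{3(x_k+\eta_0/\epsilon)^2}{\epsilon(1+x_k^2)}\,\eta_k=\cO(\eta_k).
\]
Thus $x_T=\cO(T^{1/6})$, and
$\min_{k\le T}|f'(x_k)|=1/(1+x_T^2)=\Omega(T^{-1/3})$.

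\end{document}
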